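\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\Za}{Z_{\mathrm{a}}}
\newcommand{\dZa}{\dot{Z}_{\mathrm{a}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf A Dimension-Count Proof of Derivative-Free Data-Driven\\ Stabilization of Continuous-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

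\begin{document}
\maketitle

\begin{abstract}
This paper gives a short common proof of the two stabilization theorems of Bosso, Borghesi, Iannelli, Notarstefano, and Teel.
The theorems concern controllers computed with linear matrix inequalities (LMIs) from filtered noise-free data, for state feedback and for single-input single-output plants of known order.
Earlier proofs construct and analyze a non-minimal realization of the plant.
We replace that work with a dimension count: the data lie in an invariant subspace whose dimension is at most the number of filter states.
It follows that every solution of the LMI gives an exponentially stable closed loop, and that a solution exists if the plant is stabilizable and the data satisfy the original rank condition.
\end{abstract}

\section{Introduction}

Direct data-driven control computes a feedback law from recorded trajectories, with no model in between.
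For linear systems, the law is often obtained from a linear matrix inequality (LMI) built from samples of the input and the state \cite{depersis,vanwaarde}.
In continuous time, such LMIs also call for the state derivative, which is rarely measured.
Bosso, Borghesi, Iannelli, Notarstefano, and Teel \cite{bosso} removed this requirement by passing the data through stable filters of the kind used in adaptive observers \cite[Ch.~4]{narendra}.
They gave one algorithm for state feedback and one for single-input single-output (SISO) plants of known order.
Their two theorems assume noise-free data and a controllable plant, which in the SISO case is also observable.
They state that a rank condition makes the LMI feasible and that every solution yields a stabilizing controller.

The argument in \cite{bosso} starts from a non-minimal realization of the plant.
One has to construct this realization, prove that it is controllable, show that its mismatch with the plant decays, and express the mismatch through known exponentials.
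Later works, which treat variants of the algorithms, keep this plan.
In \cite{bosso2}, controllability is relaxed to stabilizability, obtained from a Kalman decomposition.
The shortest construction we know is that of \cite{gao}, which uses observer pole placement and a similarity transformation, and takes stabilizability from \cite{bosso2}.
In \cite{possieri}, the realization is computed from a canonical form of the plant.

This paper proves both theorems of \cite{bosso} without these four steps.
Let $\cA$ be the state matrix of a plant of order $n$ followed by the filter, and let $d$ be a polynomial that annihilates the filter matrix.
Then $d(\cA)$ has at most $n$ non-zero columns.
This confines the data to an invariant subspace whose dimension is at most the number of filter states.
If the filtered data have full rank, the filter states must be coordinates on this subspace, and the LMI is a Lyapunov inequality in these coordinates.
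All remaining modes are roots of $d$.
The proof does not use observability, and it uses stabilizability only for feasibility.

The closest earlier argument is \cite[App.~A]{possieri}.
There, the coefficients of $d$ and the inverse of the observability matrix are used to compute the reachable subspace of the plant and filter, which is shown to be a graph over the filter states.
The number of independent filtered signals is also studied in \cite{chen}.
What we add is that an upper bound on one dimension suffices, once the initial state is included in the subspace.
Comparing the rank of the data with the dimension of a space that contains them is familiar from behavioral theory \cite{markovsky}.
The passage between gains and LMI solutions is due to \cite{depersis} and is proved again below.
Transferring a state-feedback gain to filter coordinates is an idea used in \cite{rizvi}, and restrictions and quotients are standard tools of geometric control \cite{wonham}.

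Section~\ref{sec:problem} sets up the problem and proves the only lemma.
Sections~\ref{sec:state} and~\ref{sec:output} apply it to the two algorithms.
Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} contains closing comments.

\emph{Notation:} The column space of a matrix $M$ is $\im M$.
The symbols $\col$ and $\diag$ arrange blocks vertically and diagonally.
We write $M \succ 0$ ($M \prec 0$) if $M$ is symmetric and positive (negative) definite.
A matrix, linear map, or polynomial is Hurwitz if all its eigenvalues, or roots, have negative real part.

\section{Problem Statement and Preliminaries}\label{sec:problem}

Both algorithms connect an unknown plant to a filter:
\begin{equation}\label{eq:plant}
\dot{x} = Ax + Bu, \qquad \dot{z} = \Phi z + \Gamma x + Gu,
\end{equation}
where $x \in \R^n$, $u \in \R^m$, and $z \in \R^q$.
With $w \coloneqq \col(x,z)$, this reads $\dot{w} = \cA w + \cB u$, $z = Sw$, where
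\[
\cA \coloneqq \begin{bmatrix} A & 0\\ \Gamma & \Phi \end{bmatrix}, \qquad
\cB \coloneqq \begin{bmatrix} B\\ G \end{bmatrix}, \qquad
S \coloneqq \begin{bmatrix} 0 & I_q \end{bmatrix}.
\]
The matrix $\Phi$ is Hurwitz, and we fix a real monic Hurwitz polynomial $d$ with $d(\Phi) = 0$.
Since $\cA$ is block triangular,
\begin{equation}\label{eq:key}
d(\cA) = \begin{bmatrix} d(A) & 0\\ * & 0 \end{bmatrix}, \qquad \text{so} \qquad \rank d(\cA) \le n.
\end{equation}

One experiment is run on $[0,T]$, with an integrable input and any $x(0)$.
The \emph{batch} of a signal is the matrix whose columns are its values at $0, \Ts, \ldots, (N-1)\Ts$, where $\Ts \coloneqq T/N$.
Derivatives of filter states are evaluated from the right-hand side of the filter equation.
Each algorithm forms the batch $U$ of $u$ and two matrices $Z_0, Z_1 \in \R^{q \times N}$, and looks for $Q \in \R^{N \times q}$ such that
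\begin{equation}\label{eq:LMI}
Z_1 Q + Q^\top Z_1^\top \prec 0, \qquad Z_0 Q = Q^\top Z_0^\top \succ 0.
\end{equation}

Besides closed-loop stability, the theorems of \cite{bosso} assert that the gain stabilizes a non-minimal realization.
To cover this assertion, consider the following equations in $\Sigma \in \R^{n \times q}$:
\begin{equation}\label{eq:Sigma}
\Sigma F_\Sigma = A\Sigma, \qquad \Sigma G = B, \qquad \text{where } F_\Sigma \coloneqq \Phi + \Gamma\Sigma.
\end{equation}
With $J \coloneqq \col(\Sigma, I_q)$, they are the same as $\cA J = JF_\Sigma$ and $\cB = JG$.
Hence they imply
\begin{equation}\label{eq:restriction}
(\cA + \cB\cK)J = J(F_\Sigma + G\cK J) \qquad \text{for all } \cK \in \R^{m \times (n+q)}.
\end{equation}

We use three textbook facts \cite{wonham}.
First, $M$ is Hurwitz if and only if $MP + PM^\top \prec 0$ for some $P \succ 0$ (Lyapunov's theorem).
Second, a linear map with an invariant subspace is Hurwitz if and only if its restriction and the map it induces on the quotient are both Hurwitz.
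Third, a controllable pair $(A,B)$ is stabilizable, that is, $A + BK_0$ is Hurwitz for some $K_0$.

\begin{lemma}\label{lem:main}
Let $\cV \subseteq \R^{n+q}$ be a subspace such that
\begin{equation}\label{eq:V}
\cA\cV \subseteq \cV, \qquad \im d(\cA) + \im\cB \subseteq \cV, \qquad \dim\cV \le q.
\end{equation}
Suppose that $Z_0 = SW$ and $Z_1 = S(\cA W + \cB U)$, where the columns of $W$ lie in $\cV$. Then:
\begin{enumerate}
\item If $(A,B)$ is stabilizable and $\rank\col(Z_0,U) = q+m$, then \eqref{eq:LMI} is feasible.
\item If $Q$ solves \eqref{eq:LMI} and $K_z \coloneqq UQ(Z_0Q)^{-1}$, then $\cA + \cB K_z S$ is Hurwitz.
Moreover, \eqref{eq:Sigma} has a solution, and $F_\Sigma + GK_z$ is Hurwitz for every solution $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both points $Z_0 = SW$ has rank $q$, so $S$ maps $\cV$ onto $\R^q$.
As $\dim\cV \le q$, this map is a bijection.
Its inverse has the form $J = \col(\Sigma, I_q)$, and $v = JSv$ for all $v \in \cV$.
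Applying this identity to the columns of $\cA J$, $\cB$, and $W$ gives $\cA J = JF_\Sigma$, $\cB = JG$, and $W = JZ_0$.
Thus $\Sigma$ solves \eqref{eq:Sigma}, and
\begin{equation}\label{eq:data}
Z_1 = F_\Sigma Z_0 + GU.
\end{equation}
Since $\im\cB \subseteq \cV$, every matrix $\cA + \cB\cK$ leaves $\cV$ invariant and induces the same map as $\cA$ on $\R^{n+q}/\cV$.
Since $\im d(\cA) \subseteq \cV$, this map is annihilated by $d$, so it is Hurwitz.
The restriction to $\cV$ is given by \eqref{eq:restriction}. Therefore
\begin{equation}\label{eq:iff}
\cA + \cB\cK \text{ is Hurwitz} \iff F_\Sigma + G\cK J \text{ is Hurwitz}.
\end{equation}

1) Let $A + BK_0$ be Hurwitz and take $\cK = [K_0 \;\; 0]$.
Then $\cA + \cB\cK$ is block triangular with Hurwitz diagonal blocks $A + BK_0$ and $\Phi$.
By \eqref{eq:iff}, $M \coloneqq F_\Sigma + GK_0\Sigma$ is Hurwitz, so $MP + PM^\top \prec 0$ for some $P \succ 0$.
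The rank condition gives $Q$ with $Z_0Q = P$ and $UQ = K_0\Sigma P$.
By \eqref{eq:data}, $Z_1Q = MP$, so $Q$ solves \eqref{eq:LMI}.

2) Let $P \coloneqq Z_0Q \succ 0$.
By \eqref{eq:data}, $Z_1Q = (F_\Sigma + GK_z)P$, so \eqref{eq:LMI} shows that $F_\Sigma + GK_z$ is Hurwitz.
By \eqref{eq:iff} with $\cK = K_zS$, so is $\cA + \cB K_zS$.
For any other solution $\Sigma$ of \eqref{eq:Sigma}, identity \eqref{eq:restriction} exhibits $F_\Sigma + GK_z$ as a restriction of this Hurwitz matrix.
\end{proof}

It remains to write down a subspace $\cV$ for each algorithm.

\section{Data-Driven Control from Input-State Data}\label{sec:state}

Here $u$ and $x$ are measured.
For gains $\lambda > 0$ and $\gamma \ne 0$, the filter of \cite{bosso} is
\begin{equation}\label{eq:filter_state}
\dot{\hat\zeta} = -\lambda\hat\zeta + \gamma \col(x,u).
\end{equation}

\subsection{Invariant Subspace}

The plant and the filter have the form \eqref{eq:plant}, with $z = \hat\zeta$, $q = n+m$, and
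\[
\Phi = -\lambda I_{n+m}, \qquad \Gamma = \col(\gamma I_n, 0), \qquad G = \col(0, \gamma I_m), \qquad d(s) = s + \lambda.
\]
Define
\begin{equation}\label{eq:V_state}
\cV \coloneqq \im(\cA + \lambda I) + \im\cB.
\end{equation}
By \eqref{eq:key}, $\dim\cV \le n+m$.
Also, $\cA v = (\cA + \lambda I)v - \lambda v \in \cV$ for all $v \in \cV$.
So \eqref{eq:V} holds.
Writing the dynamics as $\dot{w} = -\lambda w + (\cA + \lambda I)w + \cB u$, we obtain
\begin{equation}\label{eq:wtilde}
\tilde{w}(t) \coloneqq w(t) - e^{-\lambda t}w(0) = \int_0^t e^{-\lambda(t-\tau)}\big((\cA + \lambda I)w(\tau) + \cB u(\tau)\big)\,\mathrm{d}\tau \in \cV.
\end{equation}

\subsection{Controller Design}

\begin{algo}[{\cite[Alg.~1]{bosso}}]\label{alg:state}
Run \eqref{eq:filter_state} on the data from $\hat\zeta(0) = 0$.
Let $U$, $Z$, $\dot{Z}$, and $E$ be the batches of $u$, $\hat\zeta$, $\dot{\hat\zeta}$, and $e^{-\lambda t}x(0)$.
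Solve \eqref{eq:LMI} with
\[
Z_0 = Z, \qquad Z_1 = \dot{Z} - \col(\gamma I_n, 0)E,
\]
and set $K = UQ(ZQ)^{-1}$.
The controller is a copy of \eqref{eq:filter_state}, with arbitrarily initialized state $\hat\zeta_{\mathrm c}$ and with $u = K\hat\zeta_{\mathrm c}$.
\end{algo}

The next statement contains \cite[Thm.~1]{bosso}, which assumes in both points that $(A,B)$ is controllable.

\begin{theorem}\label{thm:state}
For Algorithm~\ref{alg:state}, the following hold:
\begin{enumerate}
\item If $(A,B)$ is stabilizable and $\rank\col(Z,U) = n+2m$, then the LMI is feasible.
\item For every solution $Q$ of the LMI, the origin $(x,\hat\zeta_{\mathrm c}) = 0$ of the closed loop is globally exponentially stable, and $F + GK$ is Hurwitz, where
\[
F \coloneqq \begin{bmatrix} A & B\\ 0 & -\lambda I_m \end{bmatrix}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be the batch of $\tilde{w}$, whose columns lie in \eqref{eq:V_state} by \eqref{eq:wtilde}.
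Since $w(0) = \col(x(0),0)$, we have $SW = Z$ and $S(\cA W + \cB U) = \dot{Z} - \Gamma E$.
So Lemma~\ref{lem:main} applies, with $K_z = K$.
It gives point~1 and shows that the closed-loop matrix $\cA + \cB KS$ is Hurwitz.
Finally, $\Sigma = \gamma^{-1}[A + \lambda I_n \;\; B]$ satisfies $F_\Sigma = F$, $\Sigma F = A\Sigma$, and $\Sigma G = B$, so the lemma also shows that $F + GK$ is Hurwitz.
\end{proof}

\section{Data-Driven Control from Input-Output Data}\label{sec:output}

Now the plant is
\[
\dot{x} = Ax + bu, \qquad y = c^\top x,
\]
where only the scalars $u$ and $y$ are measured, and the order $n$ is known.
Let $\Lambda = \diag(-\lambda_1, \ldots, -\lambda_n)$ with $0 < \lambda_1 < \cdots < \lambda_n$, and let $\ell \in \R^n$ have non-zero entries.
The filter and the auxiliary system of \cite{bosso} are
\begin{align}
\dot{\hat\zeta} &= \diag(\Lambda,\Lambda)\hat\zeta + \col(\ell y, \ell u), \label{eq:filter_output}\\
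\dot\chi &= \Lambda\chi. \label{eq:chi}
\end{align}

\subsection{Invariant Subspace}

Put $D \coloneqq \col(\ell c^\top, 0) \in \R^{2n \times n}$ and $g \coloneqq \col(0,\ell) \in \R^{2n}$.
The plant and \eqref{eq:filter_output}, \eqref{eq:chi} have the form \eqref{eq:plant}, with $B = b$, $z = \col(\chi,\hat\zeta)$, $q = 3n$, and
\[
\Phi = \diag(\Lambda,\Lambda,\Lambda), \qquad \Gamma = \col(0,D), \qquad G = \col(0,g), \qquad d(s) = \det(sI_n - \Lambda).
\]
Define
\begin{equation}\label{eq:V_output}
\cV \coloneqq \im d(\cA) + \spn\{\cA^k\cB : 0 \le k < n\} + \spn\{\cA^k w(0) : 0 \le k < n\}.
\end{equation}
Each summand has dimension at most $n$, the first by \eqref{eq:key}, so $\dim\cV \le 3n$.
The first summand is $\cA$-invariant because $\cA$ commutes with $d(\cA)$.
Since $d$ is monic of degree $n$, the matrix $\cA^n$ is a linear combination of $d(\cA), I, \cA, \ldots, \cA^{n-1}$.
Hence $\cA^n\cB$ and $\cA^n w(0)$ lie in $\cV$, and $\cV$ is $\cA$-invariant.
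So \eqref{eq:V} holds.
As $\cV$ is invariant and contains $w(0)$ and $\cB$,
\begin{equation}\label{eq:w}
w(t) = e^{\cA t}w(0) + \int_0^t e^{\cA(t-\tau)}\cB u(\tau)\,\mathrm{d}\tau \in \cV.
\end{equation}

\subsection{Controller Design}

\begin{algo}[{\cite[Alg.~2]{bosso}}]\label{alg:output}
Run \eqref{eq:filter_output} on the data from $\hat\zeta(0) = 0$, and run \eqref{eq:chi} from $\chi(0) = \col(1,\ldots,1)$.
Let $U$, $\Za$, and $\dZa$ be the batches of $u$, $\col(\chi,\hat\zeta)$, and $\col(\dot\chi,\dot{\hat\zeta})$.
Solve \eqref{eq:LMI} with
\[
Z_0 = \Za, \qquad Z_1 = \dZa,
\]
and let $K$ consist of the last $2n$ entries of the row $UQ(\Za Q)^{-1}$.
The controller is a copy of \eqref{eq:filter_output}, with arbitrarily initialized state $\hat\zeta_{\mathrm c}$ and with $u = K\hat\zeta_{\mathrm c}$.
\end{algo}

In this setting, \cite{bosso} defines the matrix $F$ through a solution $\Pi \in \R^{n \times 2n}$ of
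\begin{equation}\label{eq:Pi}
\Pi F = A\Pi, \quad \Pi g = b, \qquad \text{where} \quad
F \coloneqq \begin{bmatrix} \Lambda + \ell\theta_1^\top & \ell\theta_2^\top\\ 0 & \Lambda \end{bmatrix}, \quad
\begin{bmatrix} \theta_1^\top & \theta_2^\top \end{bmatrix} \coloneqq c^\top\Pi.
\end{equation}
We do not assume that a solution exists.
The next statement contains \cite[Thm.~2]{bosso}, which assumes in both points that $(A,b)$ is controllable and $(c^\top,A)$ is observable.

\begin{theorem}\label{thm:output}
For Algorithm~\ref{alg:output}, applied to a SISO plant of order $n$, the following hold:
\begin{enumerate}
\item If $(A,b)$ is stabilizable and $\rank\col(\Za,U) = 3n+1$, then the LMI is feasible.
\item For every solution $Q$ of the LMI, the origin $(x,\hat\zeta_{\mathrm c}) = 0$ of the closed loop is globally exponentially stable.
Moreover, \eqref{eq:Pi} then has a solution, and $F + gK$ is Hurwitz for every solution $\Pi$.
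\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be the batch of $w$, whose columns lie in \eqref{eq:V_output} by \eqref{eq:w}.
Then $\Za = SW$ and $\dZa = S(\cA W + \cB U)$, so Lemma~\ref{lem:main} applies, with $K_z$ of the form $[K_\chi \;\; K]$.
It gives point~1 and shows that $\cA + \cB K_zS$ is Hurwitz.
By \eqref{eq:chi}, this matrix leaves the subspace $\{\chi = 0\}$ invariant.
Its restriction to that subspace is the closed-loop matrix, which is therefore Hurwitz.

For the claim on $F$, partition $\Sigma = [L \;\; \Pi]$ with $L \in \R^{n \times n}$. Then
\[
F_\Sigma = \begin{bmatrix} \Lambda & 0\\ DL & F \end{bmatrix}, \qquad
F_\Sigma + GK_z = \begin{bmatrix} \Lambda & 0\\ DL + gK_\chi & F + gK \end{bmatrix}.
\]
Thus \eqref{eq:Sigma} consists of \eqref{eq:Pi} and the equation $L\Lambda + \Pi DL = AL$.
The solution of \eqref{eq:Sigma} given by the lemma therefore yields a solution of \eqref{eq:Pi}.
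Conversely, any solution of \eqref{eq:Pi} yields a solution of \eqref{eq:Sigma} with $L = 0$.
By the lemma, $F_\Sigma + GK_z$ is then Hurwitz, and so is its diagonal block $F + gK$.
\end{proof}

\begin{remark}
Observability is absent from Theorem~\ref{thm:output} because the data certify it.
If $(c^\top,A)$ is unobservable, the same signals $u$ and $y$ come from a plant of order $n' < n$.
The count in \eqref{eq:V_output}, applied to that plant, gives $\rank\Za \le n' + 2n < 3n$.
The rank condition then fails and the LMI is infeasible.
\end{remark}

\begin{remark}
The proof uses the tuning only through the facts that $d$ is Hurwitz of degree $n$ and $d(\Phi) = 0$.
By the Cayley--Hamilton theorem, Theorem~\ref{thm:output} thus holds for any Hurwitz $\Lambda \in \R^{n \times n}$, any $\ell$, $\chi(0)$, and $\hat\zeta(0)$, and any sampling instants in $[0,T]$.
These choices do affect whether the rank condition can be met.
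As in \cite{bosso}, that condition is a hypothesis on the data.
\end{remark}

\section{Numerical Example}\label{sec:example}

We follow the proof of Theorem~\ref{thm:output} on a case that can be checked by hand.
Take $\dot{x} = x + u$, $y = x$, $\Lambda = -1$, and $\ell = 1$, with $x(0) = 3$ and $u(t) = e^{2t} - 1$.
In the coordinates $(x,\chi,\hat\zeta_1,\hat\zeta_2)$, the three summands of \eqref{eq:V_output} are spanned by
\[
\col(2,0,1,0), \qquad \col(1,0,0,1), \qquad \col(3,1,0,0).
\]
So $\cV$ is the hyperplane $x = 3\chi + 2\hat\zeta_1 + \hat\zeta_2$, and $\Sigma = [3 \;\; 2 \;\; 1]$.
The trajectory
\[
x = 1 + e^t + e^{2t}, \quad \chi = e^{-t}, \quad
\hat\zeta_1 = 1 + \tfrac12 e^t + \tfrac13 e^{2t} - \tfrac{11}{6}e^{-t}, \quad
\hat\zeta_2 = -1 + \tfrac13 e^{2t} + \tfrac23 e^{-t}
\]
indeed lies in it.
The signals $\chi$, $\hat\zeta_1$, $\hat\zeta_2$, $u$ span the same space as $e^{-t}$, $1$, $e^t$, $e^{2t}$, whose batch is a Vandermonde matrix with distinct nodes.
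Hence the rank condition holds for $N \ge 4$.
With $K_0 = -3$, the proof of Lemma~\ref{lem:main} produces a solution of the LMI with $K_z = K_0\Sigma$, so $K = [-6 \;\; {-3}]$.
The matrix $F + gK$ has eigenvalues $-1$ and $-2$, and the closed loop has characteristic polynomial $(s+1)^2(s+2)$.

\section{Conclusion}\label{sec:conclusion}

We proved the state-feedback and SISO output-feedback theorems of \cite{bosso} from the bound $\rank d(\cA) \le n$ and Lyapunov's theorem.
One lemma serves both cases, and the non-minimal realization appears as a by-product whenever the LMI is feasible.
The argument needs exact data and a filtered batch of full row rank.
It does not address noise, or the rank-deficient batches that arise for general multi-output plants and are treated in \cite{gao}.

\end{document}
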